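\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square,sort,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}

\title{Exponential Teachability from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Liu et al.\ (2021) that a teacher who only rewrites the labels of random examples can bring a gradient learner to its target exponentially fast. We derive the bound from one identity in the first two moments of the gradient. The proof needs neither interpolation nor convexity of the individual losses, and its two hypotheses are equivalent to the one-step bound at all step sizes. We also settle two issues in the original statement. Its order-1 strong convexity assumption can never hold with a positive modulus, whereas our weaker hypotheses can. Its printed rate contains $L_{\max}$ where its proof gives $L_{\max}^2$. We prove both versions, and show that for $L_{\max}>1$ the printed one holds only because it is vacuous.
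\end{abstract}

\section{Introduction}

In iterative machine teaching~\cite{imt}, a teacher who knows a target parameter $\w^*$ supplies one example at a time to a gradient learner. The teacher achieves \emph{exponential teachability} (ET) if $\mathcal{O}(\log\frac1\epsilon)$ examples bring the learner within $\epsilon$ of $\w^*$. Liu et al.~\cite{last} introduced label synthesis teaching (LAST), in which the inputs are drawn at random and only their labels are chosen. Their main result~\cite[Theorem~1]{last} says that LAST achieves ET when the label multiplies the gradient by $c_1\norm{\w^t-\w^*}$.

Their proof establishes a bound for each example separately. It gives every loss its own strong convexity modulus, converts an inner product into a difference of loss values, removes that difference by interpolation, and finally averages a random contraction factor.

No bound for an individual example is needed. The step is proportional to the distance from the target, so the distance factors out. Let $\e$ be the unit vector along $\w^t-\w^*$, and let $h$ be $c_1$ times the learning rate. On average, one step multiplies the squared distance by exactly
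\[
\E_i\norm{\e-h\nabla\ell_i}^2=1-2h\inp{\E_i\nabla\ell_i}{\e}+h^2\,\E_i\norm{\nabla\ell_i}^2 .
\]
The three terms on the right are the three terms of the rate. Theorem~\ref{thm:main} follows by bounding two coefficients, and its complete proof is Appendix~\ref{app:main}.

The shorter route also gives the result content. A three-line argument shows that the original assumptions force the modulus to be zero (Proposition~\ref{prop:empty}). This alone proves the printed theorem, but it says nothing about teaching. Theorem~\ref{thm:main} makes no use of it and applies to actual learners.

\section{Related Work}

\textbf{Iterative teaching}. ET was introduced in~\cite{imt} for teachers who choose the inputs. The theorem considered here and the rule $c_1\norm{\w^t-\w^*}$ are due to~\cite{last}. So is the device of analyzing the greedy teacher by comparison with that rule. Qiu et al.~\cite[Theorem~1]{dht} state the same bound, under the same assumptions on the losses, for a teacher who synthesizes inputs. The simplest earlier proof we know is~\cite[Appendix~B]{last}.

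\textbf{Subgradient methods}. Expanding the squared distance to a minimizer is the classical first step in this subject, and we share it with~\cite{last}. Linear convergence on sharp convex functions goes back to Eremin, Polyak, Shor and Goffin~\cite{eremin,polyak,goffin}. The basic deterministic recurrence appears in~\cite[Lemma~4.1]{sharp}, and stochastic methods are treated in~\cite{decay}. Our first hypothesis is a relative of Goffin's condition number and of the aiming condition of~\cite{aiming}. Gower et al.~\cite{sps} show that a stochastic Polyak step with access to the losses at the optimum needs no interpolation, and they also work with a second-moment bound. We claim no new optimization technique. Our contribution is to reduce the teaching theorem to these two moments.

\textbf{Uniform convexity and projections}. It is classical that no function is uniformly convex of order below two; see~\cite{zalinescu} for the theory. Proposition~\ref{prop:empty} is a variant in which the inequality is required only towards the minimizer. Proposition~\ref{prop:linear} identifies greedy LAST with the randomized Kaczmarz method, whose rate and analysis are due to Strohmer and Vershynin~\cite{kaczmarz}. None of our proofs invokes a result from these papers.

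\section{Exponential Teaching with Synthesized Labels}

\textbf{Teaching protocol}. The pool consists of examples $(\x_i,\tilde y_i)$, $1\le i\le n$, with losses $\ell_i(\w)=\ell(\x_i,\tilde y_i|\w)$ on $\R^d$. We write $\nabla\ell_i(\w)$ for the gradient, or for the subgradient that the learner uses, and $\E_i$ for the average over the pool. Put $f=\sum_i\ell_i$, $\bar f=f/n$ and $\nabla\bar f=\E_i\nabla\ell_i$. At iteration $t$, an index $i_t$ is drawn uniformly and independently of the past. As in~\cite{last}, replacing its label by $y$ multiplies the gradient by a scalar $g(y)$, so that
\[
\w^{t+1}=\w^t-\eta_t\,g(y)\,\nabla\ell_{i_t}(\w^t).
\]

\textbf{Teachers}. The \emph{proportional teacher} picks a label with $g(y)=c_1\norm{\w^t-\w^*}$. Following~\cite{last}, we take such a label to be available and keep $h=c_1\eta_t$ constant. The \emph{greedy teacher} picks a label that minimizes $\norm{\w^{t+1}-\w^*}$, so from any given point it does at least as well. Both teachers therefore satisfy
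\begin{equation}\label{eq:teacher}
\norm{\w^{t+1}-\w^*}\le\big\lVert\,\w^t-\w^*-h\norm{\w^t-\w^*}\nabla\ell_{i_t}(\w^t)\,\big\rVert .
\end{equation}

\subsection{The Original Statement}

The \emph{original assumptions} are that each $\ell_i$ is convex and $L_i$-Lipschitz, that $\w^*$ minimizes each $\ell_i$ (interpolation), and that $f$ is strongly convex of order one~\cite{lin}. The last assumption is used only in its first-order form towards $\w^*$:
\begin{equation}\label{eq:sc}
\inp{\nabla\bar f(\w)}{\w-\w^*}\ \ge\ \bar f(\w)-\bar f(\w^*)+\frac{\bar\mu}{2}\norm{\w-\w^*}\qquad\text{for all }\w .
\end{equation}
The proof in~\cite{last} assumes this inequality for each $\ell_i$, with modulus $\mu_i\ge0$. Averaging gives Eq.~\eqref{eq:sc} with $\bar\mu=\sum_i\mu_i/n$. If only $f$ is given a modulus $\mu$, then Eq.~\eqref{eq:sc} holds with $\bar\mu=\mu/n$. Our results cover both readings.

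With $L_{\max}=\max_iL_i$, the conclusion is
\begin{equation}\label{eq:et}
\E\norm{\w^T-\w^*}^2\le c_0^{\,T}\norm{\w^0-\w^*}^2,\qquad c_0=1-h\bar\mu+h^2B,
\end{equation}
for $0<h<\bar\mu/B$. The proof in~\cite{last} obtains this with $B=L_{\max}^2$. The theorem is printed with $B=L_{\max}$.

\subsection{Theoretical Guarantees}

\begin{theorem}[Exponential teachability]\label{thm:main}
Suppose that for all $\w$,
\begin{equation}\label{eq:moments}
\inp{\nabla\bar f(\w)}{\w-\w^*}\ge\frac{\bar\mu}{2}\norm{\w-\w^*}
\qquad\text{and}\qquad
\E_i\norm{\nabla\ell_i(\w)}^2\le B .
\end{equation}
The original assumptions imply this with $B=L_{\max}^2$. Then, for every $h>0$, every teacher satisfying Eq.~\eqref{eq:teacher} achieves Eq.~\eqref{eq:et}. If $0<h<\bar\mu/B$, then $0\le c_0<1$, and $\E\norm{\w^T-\w^*}^2\le\epsilon$ as soon as $T\ge(\log\frac1{c_0})^{-1}\log\frac{\norm{\w^0-\w^*}^2}{\epsilon}$. (When $c_0=0$, one step suffices.)
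\end{theorem}

The best choice is $h=\bar\mu/(2B)$, which gives $c_0=1-\bar\mu^2/(4B)$. The next statement shows that nothing more can be removed from the one-step argument.

\begin{proposition}[Necessity of the two moments]\label{prop:converse}
Fix $\w^t\ne\w^*$. The proportional teacher satisfies
$\E_{i_t}\norm{\w^{t+1}-\w^*}^2\le(1-h\bar\mu+h^2B)\norm{\w^t-\w^*}^2$
for all $h>0$ if and only if both inequalities in Eq.~\eqref{eq:moments} hold at $\w^t$.
\end{proposition}

\begin{remark}[The hypotheses can be met]\label{rem:example}
The first inequality in Eq.~\eqref{eq:moments} holds whenever $\bar f$ is convex and sharp, that is, $\bar f(\w)-\bar f(\w^*)\ge\frac{\bar\mu}{2}\norm{\w-\w^*}$. This is immediate from the subgradient inequality. For an example, take $\ell(\x,y|\w)=y\,|\inp{\w}{\x}|$ and $\w^*=\bm0$. Let the inputs be $L$ times the $d$ standard basis vectors, all with label $1$. Then $g(y)=y$, so the required labels exist. Since $\bar f(\w)=\frac Ld\norm{\w}_1$, Eq.~\eqref{eq:moments} holds with $\bar\mu=2L/d$ and $B=L^2$. For $d\ge2$, every $\ell_i$ is constant on a line through $\w^*$. An argument using one modulus per example would thus give no contraction here, even with sharpness in place of strong convexity.
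\end{remark}

\subsection{The Printed Constant}

If $L_{\max}\le1$, or if $L_i$ is read as a bound on $\norm{\nabla\ell_i}^2$, then Theorem~\ref{thm:main} applies with $B=L_{\max}$ and gives the printed bound directly. The following proposition covers every value of $L_{\max}$.

\begin{proposition}[Order-1 strong convexity is degenerate]\label{prop:empty}
If $\bar f:\R^d\to\R$ is convex, is minimized at $\w^*$, and satisfies Eq.~\eqref{eq:sc} with $\bar\mu\ge0$, then $\bar\mu=0$. Under the original assumptions the range $0<h<\bar\mu/L_{\max}$ is therefore empty, and \cite[Theorem~1]{last} holds exactly as printed.
\end{proposition}

For $L_{\max}>1$, the printed constant does not survive once Eq.~\eqref{eq:sc} is relaxed to sharpness. Take $d=1$ in Remark~\ref{rem:example}. The loss $L|w|$ is convex, $L$-Lipschitz, interpolating and sharp, with $\bar\mu=2L$. The proportional teacher gives $w^{t+1}=(1-hL)w^t$, so Eq.~\eqref{eq:et} with $B=L^2$ is an equality for all $h$ and $T$. On the other hand, $h=1$ lies in the printed range $(0,2)$, and there the printed factor is $1-L$. For $L>1$ this is negative, so no teacher meets the printed bound at $T=1$ from $w^0\neq0$. Hence $L_{\max}^2$ is the correct constant and cannot be improved.

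\section{Beyond Sharp Losses: Smooth Linear Learners}

If $\bar f$ is continuously differentiable, its gradient tends to zero at a minimizer, and Eq.~\eqref{eq:moments} fails nearby for every $\bar\mu>0$. So neither the original theorem nor Theorem~\ref{thm:main} gives ET for least squares or logistic regression, the motivating learners of~\cite{last}. An equally short argument handles them. Without regularization, their gradients have the form
\begin{equation}\label{eq:glm}
\nabla_{\w}\ell(\x,y|\w)=\big(\psi(\inp{\w}{\x})-y\big)\x ,
\end{equation}
where $\psi$ is the identity for least squares and the sigmoid for logistic regression in cross-entropy form.

\begin{proposition}[Greedy teaching is a random projection]\label{prop:linear}
Assume Eq.~\eqref{eq:glm}, nonzero inputs, positive learning rates and unconstrained real labels. Let $\bm u_i=\x_i/\norm{\x_i}$, and let $\lambda$ be the smallest eigenvalue of $\E_i\,\bm u_i\bm u_i^\top$. For every target $\w^*$, the greedy teacher achieves
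\[
\E\norm{\w^T-\w^*}^2\le(1-\lambda)^T\norm{\w^0-\w^*}^2 .
\]
ET holds from every initialization if and only if the inputs span $\R^d$.
\end{proposition}

\section{Concluding Remarks}

The exponential teachability bound for label synthesis is a statement about two numbers: the component of the mean gradient along the error, and the mean squared norm of the gradient. Working with these directly removes the per-example moduli and the interpolation step from the proof. It also replaces an assumption that no loss meets by one that every sharp convex objective meets. As in the original analysis, the teacher must have the required labels at its disposal. We do not address one-hot or bounded labels.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Under the original assumptions, Eq.~\eqref{eq:moments} follows from Eq.~\eqref{eq:sc}, $\bar f(\w)\ge\bar f(\w^*)$ and $\norm{\nabla\ell_i}\le L_i$.

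Now assume Eq.~\eqref{eq:moments}. For $\w\ne\w^*$ and $\e=(\w-\w^*)/\norm{\w-\w^*}$,
\begin{equation}\label{eq:identity}
0\le\E_i\norm{\e-h\nabla\ell_i(\w)}^2=1-2h\inp{\nabla\bar f(\w)}{\e}+h^2\,\E_i\norm{\nabla\ell_i(\w)}^2\le c_0 .
\end{equation}
Take $\w=\w^t$ and multiply by $\norm{\w^t-\w^*}^2$. By Eq.~\eqref{eq:teacher}, conditionally on the past,
\[
\E_{i_t}\norm{\w^{t+1}-\w^*}^2\le c_0\norm{\w^t-\w^*}^2 .
\]
If $\w^t=\w^*$, both sides are zero. Taking expectations and iterating gives Eq.~\eqref{eq:et}. Finally, $c_0=1-h(\bar\mu-hB)<1$ when $0<h<\bar\mu/B$, and solving $c_0^{\,T}\norm{\w^0-\w^*}^2\le\epsilon$ gives the stated $T$.
\end{proof}

If $h_t=c_1\eta_t$ follows a deterministic schedule, the same proof gives $\prod_{t<T}(1-h_t\bar\mu+h_t^2B)$ in place of $c_0^{\,T}$.

\section{Proof of Proposition~\ref{prop:converse}}

\begin{proof}
For the proportional teacher, Eq.~\eqref{eq:teacher} is an equality. By the identity in Eq.~\eqref{eq:identity}, the one-step bound says that $ah+bh^2\ge0$, where
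\[
a=2\inp{\nabla\bar f(\w^t)}{\e}-\bar\mu,\qquad b=B-\E_i\norm{\nabla\ell_i(\w^t)}^2 .
\]
This holds for all $h>0$ if and only if $a\ge0$ and $b\ge0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:empty}}

\begin{proof}
Fix a unit vector $\e$. For $s>0$, let $q(s)=\big(\bar f(\w^*+s\e)-\bar f(\w^*)\big)/s\ge0$. Apply Eq.~\eqref{eq:sc} at $\w^*+s\e$, and then the subgradient inequality from that point to $\w^*+2s\e$:
\[
q(s)+\frac{\bar\mu}{2}\ \le\ \inp{\nabla\bar f(\w^*+s\e)}{\e}\ \le\ 2q(2s)-q(s).
\]
Thus $q(2s)\ge q(s)+\bar\mu/4$. Hence $q(1)\ge q(2^{-k})+k\bar\mu/4\ge k\bar\mu/4$ for every $k\geq1$, which forces $\bar\mu=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $\bm z=\w^t-\w^*$. By Eq.~\eqref{eq:glm}, as the label ranges over $\R$, the next error $\w^{t+1}-\w^*$ ranges over the whole line $\bm z+\R\bm u_{i_t}$. The greedy teacher selects the point of this line nearest the origin, namely $\bm z-\inp{\bm z}{\bm u_{i_t}}\bm u_{i_t}$. By the Pythagorean theorem,
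\[
\E_{i_t}\norm{\w^{t+1}-\w^*}^2=\norm{\bm z}^2-\E_i\inp{\bm z}{\bm u_i}^2\le(1-\lambda)\norm{\bm z}^2 .
\]
Iterating gives the bound. If the inputs span $\R^d$, then $\lambda>0$. Otherwise, no label can change the component of $\w^0-\w^*$ orthogonal to their span.
\end{proof}

\end{document}
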